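# Polyhedral Surrogates Do Not Attain the Convex Calibration Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a polyhedral (piecewise-linear convex) surrogate loss always attains the smallest prediction dimension available to calibrated convex surrogates. We show that it does not. For classification with a reject option on $m$ tasks with sufficiently many classes, the smallest dimension is exactly $2m$ for convex surrogates and exactly $3m$ for polyhedral ones. Dimension $2m$ is attained even by a continuously differentiable surrogate. The construction starts from the weighted geometric median used in Byzantine-resilient aggregation, and corrects it so that its one-half threshold is tight for every label distribution. The lower bound holds for all polyhedral surrogates and all links, whatever the number of linear pieces.

## I. Introduction

Discrete prediction losses are hard to minimize directly. Learning algorithms therefore fit a vector-valued model under a convex surrogate loss, and convert its output into a decision through a link function. This procedure is statistically consistent exactly when the surrogate and link are *calibrated* [2], [3].

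Each coordinate of the output is a function that has to be learned. The smallest number of coordinates that permits calibration is the *convex calibration dimension* of the target loss [3].

Polyhedral surrogates, such as the hinge loss, have a special place in this theory. Every discrete loss has a calibrated polyhedral surrogate [5], and such surrogates satisfy linear regret bounds [6]. They also give a prominent example of dimension reduction [4]. Since the target has finitely many decisions, one may expect finitely many linear pieces to suffice in the optimal dimension as well. We show that this expectation is false.

### A. Related Works

Table I lists the closest results on prediction dimension.

**Table I. Results on the dimension of calibrated surrogates.**

| Reference | Surrogate class | Target | Result |
|---|---|---|---|
| [3] | convex | general | lower bound from feasible subspaces |
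| [8] | convex | general | lower bound from flats in level sets |
| [4] | polyhedral | reject option, $n$ classes | upper bound $\lceil\log_2 n\rceil$ |
| [5] | polyhedral | general, $n$ labels | upper bound $n-1$ |
| [7] | embeddings | general; reject option | characterization and lower bounds |
| *This work* | convex and polyhedral | reject option, $m$ tasks | exactly $2m$ and exactly $3m$ |

Ramaswamy, Tewari and Agarwal [4] argue that nonsmooth losses may allow lower dimension than smooth ones. Finocchiaro, Frongillo and Waggoner [5] develop the polyhedral theory, and note that the relative power of the available ways to construct surrogates is poorly understood.

The known lower bounds do not decide the comparison. Those of [3] and [8] apply to convex surrogates in general. Those of [7] concern embeddings, which must reproduce the target's loss values and so form a restricted class. Later work trades consistency for dimension [9] and studies calibration of differentiable surrogates [10]. To our knowledge, it has remained open whether polyhedrality ever costs a dimension.

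### B. Motivations and Contributions

Our starting point is the robustness argument of Zuo et al. [1] for the data-weighted geometric median, which has antecedents in [11], [12]. If users holding a fraction $p_i>1/2$ of the data all upload $z_i$, the triangle inequality forces the median to equal $z_i$. For normalized weights,

$$
\sum_j p_j\|w-z_j\|-\sum_j p_j\|z_i-z_j\|\ \ge\ (2p_i-1)\|w-z_i\|. \tag{1}
$$

Read the users as classes and the data fractions as conditional probabilities. Then (1) says that a convex loss finds the majority class, even in the plane and for any number of classes. This loss is not polyhedral, which makes it a candidate for a separation.

- **Constructively,** we correct the geometric median so that it also recognizes the absence of a majority. This gives a calibrated surrogate with two coordinates per task, which can be made continuously differentiable.
- **Theoretically,** we prove that polyhedral surrogates need three coordinates per task. The extra coordinate cannot be shared among tasks, so the gap grows linearly with the dimension.
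- **Quantitatively,** we prove matching bounds for both classes of surrogates.

### C. Organization and Notation

Section II states the problem, Section III constructs the surrogate, and Section IV gives the theorems. Section V concludes. The proofs are in the appendices.

*Notation:* $[n]=\{1,\dots,n\}$, $e_i$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean norm. The subdifferential is denoted by $\partial$. We write $p>0$ when all entries of $p$ are positive.

## II. Problem Statement

A target loss is a map $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$, with finite report set $\mathcal R$ and finite label set $\mathcal Y$. A surrogate of dimension $d$ is a map $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$, used with a link $\psi:\mathbb R^d\to\mathcal R$. For label weights $p\in\mathbb R_+^{\mathcal Y}$, define

$$
\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle,\qquad \Gamma(p)=\arg\min_w\langle p,L(w)\rangle .
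$$

Rescaling $p$ changes neither set, so we normalize only when convenient. The pair $(L,\psi)$ is *calibrated* if, for every $p$,

$$
\inf_{w:\ \psi(w)\notin\gamma(p)}\langle p,L(w)\rangle>\inf_w\langle p,L(w)\rangle .
$$

Let $\operatorname{cdim}(\ell)$ be the least dimension of a calibrated surrogate whose components $L_y$ are convex. Let $\operatorname{pdim}(\ell)$ be the least dimension when each $L_y$ must be a maximum of finitely many affine functions.

**Problem 1.** *Does $\operatorname{pdim}(\ell)=\operatorname{cdim}(\ell)$ hold for every target loss?*

We study $m$ classification tasks with $n$ classes each, where each example is annotated for one task. A label is a pair $(t,y)\in[m]\times[n]$. A report is a vector $r\in([n]\cup\{\perp\})^m$, where $\perp$ means rejection. The loss is

$$
\ell_{m,n}(r)_{(t,y)}=\begin{cases}0,& r_t=y,\\ 1/2,& r_t=\perp,\\ 1,&\text{otherwise.}\end{cases}
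$$

For $m=1$ this is the abstain loss of [4]. Class $i$ is optimal exactly when it has at least half of the total weight. Rejection is optimal exactly when no class has more than half. For general $m$, this rule applies to each task separately.

## III. Proposed Surrogate: Corrected Geometric Median

We describe one task with $n\ge4$ classes and normalized weights.

The plain geometric median is not calibrated, because the pulls of the other classes partly cancel. On an equilateral triangle, for example, the weights $(0.48,0.26,0.26)$ and $(1,0,0)$ have the same median. We remove this cancellation along one arc in front of each class.

**Step 1 (Anchors and Arcs).** Fix $1<R<1/\cos(\pi/n)$ and set

$$
z_i=R\big(\cos(2\pi i/n),\ \sin(2\pi i/n)\big),\qquad C=\operatorname{conv}\{z_1,\dots,z_n\}.
$$

The midpoints of the two edges at $z_i$ lie in the open unit disk. Extend the segment between them slightly at both ends, staying in that disk. The rays from $z_i$ through this segment form a cone $\mathcal C_i$, whose interior contains $C\setminus\{z_i\}$.

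Each of these rays enters the unit disk transversally. The entry points form a closed arc $S_i$. Put

$$
T_i=\bigcup_{u\in S_i}[z_i,u],\qquad f(u)=\frac{z_i-u}{\|z_i-u\|}\quad(u\in S_i).
$$

Transversality gives $\langle u,f(u)\rangle>0$, that is, $\langle u,z_i\rangle>1$. The angle between $u$ and $z_i$ is therefore less than $\pi/n$. Hence the compact sets $T_i$ are pairwise disjoint.

**Step 2 (Slope Correction).** Fix $j\ne i$, and let $\tau(w)$ be the signed distance from $w$ to the line through $z_i$ and $z_j$. For $u\in S_i$ and a small $\epsilon>0$, define

$$
\delta(u)=1-\Big\langle f(u),\frac{u-z_j}{\|u-z_j\|}\Big\rangle,\qquad
c(u)=\frac{\delta(u)-4\epsilon\tau(u)^3\langle\nabla\tau,f(u)\rangle}{\langle u,f(u)\rangle},
$$

$$
A_u(w)=\epsilon\tau(u)^4+4\epsilon\tau(u)^3\big(\tau(w)-\tau(u)\big)+c(u)\big(\langle u,w\rangle-1\big).
$$

Here $\delta(u)$ is the amount by which the pull of class $j$ falls short of the worst case in (1). The affine function $A_u$ has slope exactly $\delta(u)$ in direction $f(u)$. Set

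$$
h_{ij}(w)=\max_{u\in S_i}A_u(w),\qquad L_j(w)=\|w-z_j\|+\sum_{i\ne j}h_{ij}(w). \tag{2}
$$

Each $L_j$ is convex and Lipschitz.

**Step 3 (Decision).** Let $Q_i$ be the union of $T_i$ and the closed ball of a small radius $\rho$ around $z_i$. Predict $i$ on $Q_i$, and reject elsewhere.

For $m$ tasks, use a separate pair of coordinates for each task.

## IV. Analysis of Calibration and Dimension

### A. Assumption

The polyhedral lower bound uses only the following two conditions.

**Assumption 1 (Polyhedrality).** Each $L_y$ is nonnegative and is a maximum of finitely many affine functions.

**Assumption 2 (Correct Minimizers).** For every $p$ and every $w\in\Gamma(p)$, we have $\psi(w)\in\gamma(p)$.

Assumption 2 is known as indirect elicitation. It follows immediately from calibration.

### B. Dimension Analysis

#### 1) Case I: Convex Surrogates

**Theorem 1.** *For all $m\ge1$ and $n\ge4$,*

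$$\operatorname{cdim}(\ell_{m,n})=2m.$$

*This dimension is attained by the surrogate of Section III with $\epsilon$ and $\rho$ small enough. It is also attained by a continuously differentiable convex surrogate.*

*Proof:* See Appendix B. ∎

**Remark 1.** At a point $u\in S_i$, the corrected risk has slope exactly $2p_i-1$ in the direction away from $z_i$. The coefficient in (1) thus becomes exact, however the remaining weight is distributed. The testing direction $f(u)$ rotates along the arc. Appendix E shows that a planar polyhedral surrogate can be analyzed with one fixed testing direction per class, and derives a contradiction from this.

#### 2) Case II: Polyhedral Surrogates

**Theorem 2.** *Let $m\ge1$ and $n\ge3\times10^5$. Every surrogate for $\ell_{m,n}$ that satisfies Assumptions 1 and 2 has dimension at least $3m$. Moreover,*

$$\operatorname{pdim}(\ell_{m,n})=3m.$$

*Proof:* See Appendix C. ∎

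**Remark 2.**

- The answer to Problem 1 is negative. No bound $\operatorname{pdim}\le a\cdot\operatorname{cdim}+b$ with constants $a<3/2$ and $b$ holds for all losses.
- A differentiable surrogate can have strictly smaller dimension than every calibrated polyhedral surrogate. This already happens for the standard abstain loss, which motivated the opposite expectation.
- The lower bound does not assume that the surrogate treats the tasks separately.
- We have not optimized the threshold on $n$, and we do not claim that $3/2$ is the largest possible ratio.

## V. Conclusion

The majority property of the weighted geometric median yields a planar surrogate that no polyhedral loss can match. The separation persists across tasks, giving dimensions of exactly $2m$ and $3m$. Polyhedral surrogates therefore suffice for consistency but not for optimal dimension. The largest possible gap between the two dimensions remains to be determined.

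## Appendix A: Cited Results

Besides standard convex analysis and Turán's theorem, we use four results.

**(F1)** [5, Section 3 of the arXiv version] Under Assumption 1, each $\Gamma(p)$ is a nonempty closed polyhedron, and only finitely many distinct sets $\Gamma(p)$ occur.

**(F2)** (Borsuk–Ulam [13]) A continuous map from the $k$-sphere to $\mathbb R^k$ takes the same value at some antipodal pair.

**(F3)** (van Kampen–Flores [13]) Under any continuous map from the complete graph $K_5$ to the plane, the images of some two vertex-disjoint edges intersect.

**(F4)** [14] Let $E\subset\mathbb R^d$ be compact, let $F:E\to\mathbb R$, and let $G:E\to\mathbb R^d$ be continuous. Suppose that $F(x)\ge F(y)+\langle G(y),x-y\rangle$ on $E\times E$, with equality only if $G(x)=G(y)$. Then some convex $C^1$ function on $\mathbb R^d$ has values $F$ and gradients $G$ on $E$.

The hypotheses of (F4) hold for the values and gradients of any convex function that is differentiable at each point of $E$.

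## Appendix B: Proof of Theorem 1

We use a calibration criterion and two properties of the losses (2).

**Lemma 1.** *Let $L_1,\dots,L_n$ be continuous and coercive, and let $Q_1,\dots,Q_n$ be disjoint closed sets. Suppose that, for all normalized $p$ and all $i$,*

$$
p_i>\tfrac12\ \Rightarrow\ \Gamma(p)\subseteq\operatorname{int}Q_i,\qquad p_i<\tfrac12\ \Rightarrow\ \Gamma(p)\cap Q_i=\emptyset .
$$

*Then the link that predicts $i$ on $Q_i$ and rejects elsewhere is calibrated for $\ell_{1,n}$. Using one copy per task gives a calibrated surrogate for $\ell_{m,n}$.*

*Proof:* The set $\Gamma(p)$ has an open neighborhood on which the link is optimal. If some $p_i>1/2$, take $\operatorname{int}Q_i$. Otherwise take the complement of $\bigcup_{i:p_i<1/2}Q_i$. By continuity and coercivity, the excess risk is bounded away from zero outside this neighborhood.

With several tasks, excess risks add, and a suboptimal report is suboptimal on some task of positive weight. ∎

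**Lemma 2.** *For small $\epsilon$, all $h_{ij}$ are nonnegative and the following hold.*

*(a) Every $L_j$ is differentiable at each $u\in S_i$. The slope $\langle\nabla L_j(u),f(u)\rangle$ equals $-1$ if $j=i$, and $1$ otherwise.*

*(b) If $w\notin C$ and $x$ is its Euclidean projection onto $C$, then $L_j(x)<L_j(w)$ for all $j$.*

*Proof:* See Appendix D. ∎

**Calibration.** Let $p$ be normalized. Pick $u_i\in S_i$ on none of the lines $z_iz_j$. For $j\ne i$, the function $L_j$ is strictly convex along $[u_i,z_i]$. Lemma 2(a) and convexity give

$$
L_j(z_i)-L_j(u_i)>\|z_i-u_i\|\quad(j\ne i),\qquad L_i(z_i)-L_i(u_i)\ge-\|z_i-u_i\|.
$$

So the excess risk of $z_i$ is bounded away from zero, uniformly over $p_i\le1/2$. Choose $\rho$ so small that this remains true on the closed $\rho$-ball around $z_i$, and that the sets $Q_i$ are disjoint.

Choose a bounded open set $O\supset C$ such that, for every $i$, each point of $O$ lies in the open $\rho$-ball around $z_i$ or in $\operatorname{int}\mathcal C_i$. By Lemma 2(b), compactness and coercivity, the excess risk outside $O$ is bounded away from zero, uniformly in $p$. Let $\eta_0>0$ be a common lower bound for these excess risks.

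Fix a closed disk $\mathbb D$ whose interior contains $O$ and all $Q_i$. Let $\widehat L$ be any convex surrogate that has the same gradients as $L$ on the arcs and is within $\eta_0/3$ of $L$ on $\mathbb D$. The choice $\widehat L=L$ is allowed.

Under $\widehat L$, every point of $\mathbb D\setminus O$ is worse, by at least $\eta_0/3$, than a minimizer of $\langle p,L\rangle$. By convexity, the same holds outside $\mathbb D$, and $\widehat L$ is coercive. Its minimizers therefore lie in $O$. Likewise, they avoid the closed $\rho$-ball around $z_i$ when $p_i\le1/2$.

Along the ray from $z_i$ through $u\in S_i$, the risk $\langle p,\widehat L\rangle$ is convex and has slope $2p_i-1$ at $u$.

- If $p_i<1/2$, no point of $[z_i,u]$ is a minimizer. Hence no minimizer lies in $Q_i$.
- If $p_i>1/2$, no point at or beyond $u$ is a minimizer. Each minimizer then lies in the open $\rho$-ball, or lies in $\operatorname{int}\mathcal C_i$ strictly before the arc. In both cases it lies in $\operatorname{int}Q_i$.

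Lemma 1 shows that $\widehat L$ is calibrated.

**Differentiability.** Let $E$ consist of the arcs and a fine finite net of a disk larger than $\mathbb D$. Choose the net among the points where all $L_j$ are differentiable, which are dense. By (F4), there are convex $C^1$ functions $\widehat L_j$ with the values and gradients of $L_j$ on $E$.

On $\mathbb D$, each $\widehat L_j$ is bounded below by the tangent plane at a nearby net point. It is bounded above by a convex combination of values at nearby net points. Since $L_j$ is Lipschitz, a fine enough net gives $|\widehat L_j-L_j|\le\eta_0/3$ on $\mathbb D$. So $\widehat L$ is calibrated and coercive, and adding a constant makes it nonnegative.

**Lower bound.** Suppose that a calibrated convex surrogate $L$ has dimension $d\le2m-1$. Consider all $v=(v_1,\dots,v_m)$ such that each $v_t\in\mathbb R^3$ has coordinate sum zero and

$$\max_t\big(\max v_t-\min v_t\big)=1.$$

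These points form a centrally symmetric $(2m-1)$-sphere. Give the first three classes of each task the weights

$$
p(v)_{(t,y)}=1+4\max\{v_{t,y}-\operatorname{median}(v_t),\,0\},
$$

and give all other classes weight zero.

We claim that $\gamma(p(v))\cap\gamma(p(-v))=\emptyset$. After replacing $v$ by $-v$ if necessary, some $v_{t,i}$ exceeds the median of $v_t$ by at least $1/2$. Under $p(v)$, class $i$ has a strict majority in task $t$. Under $p(-v)$, it has at most one third of that task's weight. This proves the claim.

The unique minimizer of $\langle p(v),L(w)\rangle+\|w\|^2/k$ is continuous in $v$. By (F2), it takes the same value $w_k$ at some pair $\pm v^{(k)}$. Pass to a subsequence with $v^{(k)}\to v$.

Entrywise, $p(\pm v)\le(1+o(1))\,p(\pm v^{(k)})$. Since $L\ge0$, every $w$ satisfies

$$\limsup_k\langle p(\pm v),L(w_k)\rangle\le\langle p(\pm v),L(w)\rangle .$$

Thus $w_k$ is a minimizing sequence for both $p(v)$ and $p(-v)$. Calibration makes $\psi(w_k)$ optimal for both when $k$ is large, contradicting the claim. ∎

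## Appendix C: Proof of Theorem 2

The lower bound rests on two lemmas.

**Lemma 3.** *Under Assumption 1, the following hold.*

*(a) For each $p\ge0$ and all $p'\ge0$ close enough to $p$, we have $\Gamma(p')=\arg\min_{w\in\Gamma(p)}\langle p'-p,L(w)\rangle$.*

*(b) For a convex set $X$ of weights, $\Gamma(X):=\bigcup_{p\in X}\Gamma(p)$ is path-connected.*

*Proof:* If $p_k\to p$ and $\Gamma(p_k)=U$ for all $k$, then $U\subseteq\Gamma(p)$ by continuity. With (F1), this gives $\Gamma(p')\subseteq\Gamma(p)$ near $p$. Since $\langle p,L\rangle$ is constant on $\Gamma(p)$, part (a) follows.

By (a), the path component of $\Gamma(X)$ that contains the convex set $\Gamma(p)$ is locally constant in $p\in X$. This proves (b). ∎

**Lemma 4.** *Let $n\ge3\times10^5$. If a surrogate for $\ell_{1,n}$ on $\mathbb R^d$ satisfies Assumptions 1 and 2, then $\dim\Gamma(p)\le d-3$ for some $p$.*

*Proof:* See Appendix E. ∎

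**Lower bound.** We use induction on $m$. For $m=1$, Lemma 4 gives $d\ge3$.

For $m>1$, apply Lemma 4 to the labels of task $m$ and the last coordinate of the link. This gives weights $p$ on that task such that $P=\Gamma(p)$ has dimension at most $d-3$.

Let $q$ be any weights on the other tasks. By Lemma 3(a), for small $s>0$,

$$\arg\min_{w\in P}\langle q,L(w)\rangle=\Gamma(p+sq).$$

On this set, the first $m-1$ coordinates of $\psi$ are optimal for $q$.

Now restrict the losses of the first $m-1$ tasks to the affine hull of $P$. Add $\kappa\operatorname{dist}_\infty(w,P)$ to each, where $\kappa$ exceeds all their Lipschitz constants for $\|\cdot\|_\infty$. The new losses are polyhedral, and their minimizers for $q\ne0$ are exactly those displayed above. They satisfy Assumptions 1 and 2 for $\ell_{m-1,n}$. Hence $d-3\ge3(m-1)$.

**Upper bound.** By Lemma 1, it suffices to treat one task in $\mathbb R^3$. Take the anchors $z_i$ of Section III, and let $J$ be rotation by a right angle. For small $\eta\in(0,1)$, put

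$$
v_{ij}=\frac{z_i-z_j}{\|z_i-z_j\|}+2\eta\frac{J(z_i-z_j)}{\|z_i-z_j\|^2},\qquad
g_{ij}=\Big(v_{ij},\ -\tfrac12\langle v_{ij},J(z_i+z_j)\rangle\Big).
$$

Also put $Z_i=(z_i,0)$ and $f_i=(Jz_i,1)$. Direct calculation gives $g_{ji}=-g_{ij}$ and $\langle g_{ij},f_i\rangle=\eta$. With $\beta=\eta/\max_i\|f_i\|_\infty$, define

$$
L_j(w)=\max\Big\{\beta\|w-Z_j\|_\infty,\ \max_{l\ne j}\langle g_{lj},w-Z_j\rangle\Big\}.
$$

At $w=Z_i$ with $i\ne j$, the piece $l=i$ equals $\|z_i-z_j\|$. All other pieces are strictly smaller for small $\eta$, because no three anchors are collinear. Thus $L_j$ is affine near $Z_i$, with gradient $g_{ij}$. For all $w$,

$$L_j(w)-L_j(Z_i)\ge\langle g_{ij},w-Z_i\rangle\ge-L_i(w).$$

As in (1), normalized weights satisfy $\langle p,L(w)-L(Z_i)\rangle\ge(2p_i-1)L_i(w)$. So $\Gamma(p)=\{Z_i\}$ when $p_i>1/2$.

Moving from $Z_i$ in direction $-f_i$ raises $L_i$ at rate $\eta$ and lowers every other loss at rate $\eta$. So $Z_i\notin\Gamma(p)$ when $p_i<1/2$.

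By (F1), we can choose disjoint closed balls $Q_i$ around the points $Z_i$ that miss every minimizer set not containing their center. Lemma 1 now applies. ∎

## Appendix D: Proof of Lemma 2

Fix $i\ne j$. On $S_i$, the function $\tau$ vanishes at exactly one point $u_{ij}$, which lies between $z_i$ and $z_j$. There $\delta=c=0$, so $A_{u_{ij}}\equiv0$ and $h_{ij}\ge0$.

Let $\phi$ be the angle between $z_i-u$ and $u-z_j$. Then

$$
\delta(u)=1-\cos\phi\ge\tfrac12\sin^2\phi,\qquad
\sin\phi=\frac{\|z_i-z_j\|\,|\tau(u)|}{\|z_i-u\|\,\|u-z_j\|}.
$$

Hence $\delta\ge c_0\tau^2$ on $S_i$ for some $c_0>0$. Since $0<\langle u,f(u)\rangle\le1$, we get $c(u)\ge c_0\tau(u)^2/2$ for small $\epsilon$. Consequently, uniformly over $u\in S_i\setminus\{u_{ij}\}$,

$$
A_u(w)=c(u)\big(\langle a_u,w\rangle-b_u\big),\qquad c(u)>0,\quad a_u=u+O(\epsilon),\quad b_u=1+O(\epsilon). \tag{3}
$$

**Part (a).** The arcs are disjoint compact subsets of the unit circle. So $\langle u,w\rangle-1$ is bounded above by a negative constant for $u\in S_i$ and $w$ near any other arc. By (3), $h_{ij}$ vanishes near every other arc when $\epsilon$ is small.

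Now let $w\in S_i$. Convexity of the fourth power gives

$$
A_u(w)\le\epsilon\tau(w)^4+c(u)\big(\langle u,w\rangle-1\big),\qquad A_w(w)=\epsilon\tau(w)^4 .
$$

Thus $A_u(w)<A_w(w)$ for $u\notin\{w,u_{ij}\}$. If $u=u_{ij}\ne w$, then $A_u(w)=0<A_w(w)$ as well.

The maximum defining $h_{ij}(w)$ is therefore attained only at $u=w$. By Danskin's theorem, $h_{ij}$ is differentiable at $w$ with gradient $\nabla A_w$. Its slope in direction $f(w)$ is $\delta(w)$.

In that direction, $\|\cdot-z_j\|$ has slope $1-\delta(w)$ and $\|\cdot-z_i\|$ has slope $-1$. All remaining corrections in $L_j$ and $L_i$ vanish near $w$. This proves (a).

**Part (b).** Projection onto $C$ strictly decreases the distance to each $z_j$. It remains to show that $h_{ij}(x)\le h_{ij}(w)$. We may assume $h_{ij}(x)=A_u(x)>0$.

By (3) and $\|x\|\le R<1/\cos(\pi/n)$, the angle between $a_u$ and $x$ is less than $\pi/n$ for small $\epsilon$.

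Let $\nu=(w-x)/\|w-x\|$. The point $x$ maximizes $\langle\nu,\cdot\rangle$ on $C$, and $C$ contains the centered disk of radius $R\cos(\pi/n)$. So $\langle\nu,x\rangle\ge R\cos(\pi/n)$, and the angle between $\nu$ and $x$ is at most $\pi/n$.

The angle between $a_u$ and $\nu$ is thus less than $2\pi/n\le\pi/2$. Hence $h_{ij}(w)\ge A_u(w)\ge A_u(x)$. ∎

## Appendix E: Proof of Lemma 4

Suppose instead that $\dim\Gamma(p)\ge d-2$ for every $p\ge0$. By appending unused coordinates, we may assume $d\ge2$.

For $p>0$, every $L_y$ is affine on $\Gamma(p)$, because a positive combination of these convex functions is constant there. Let $D(p)$ be the direction space of the affine hull of $\Gamma(p)$. Let $G_p:D(p)\to\mathbb R^n$ be the linear part of $L$ on $\Gamma(p)$, and put $N(p)=\ker G_p$. At a relative interior point $w$ of $\Gamma(p)$,

$$
\langle h,v\rangle=(G_pv)_y\qquad\text{for all }h\in\partial L_y(w),\ v\in D(p). \tag{4}
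$$

Define

$$
\lambda_i=\mathbf 1-2e_i,\qquad \Phi_i=\{p>0:\langle\lambda_i,p\rangle=0\},\qquad \Gamma_{ij}=\Gamma(e_i+e_j).
$$

The convex set $\Phi_i$ is the wall on which class $i$ has exactly half the weight. Its closure contains $e_i+e_j$. Lemma 3(a) therefore provides $p^{ij}\in\Phi_i$ with $\Gamma(p^{ij})\subseteq\Gamma_{ij}$.

### Step 1: Null spaces

We first show that $\dim N(p)\ge d-2$ for $p>0$. In a small open neighborhood of $p$, choose $p'$ minimizing $\dim\Gamma(p')$. If $G_{p'}\ne0$, then by Lemma 3(a) a small perturbation not orthogonal to its range would lower this dimension. So $G_{p'}=0$, and $D(p')\subseteq N(p)$. The bound follows.

Call $p>0$ *regular* if $\dim N(p)=d-2$. For $p'$ near $p$, we have $N(p')\subseteq N(p)$. Thus $N$ is constant near every regular point.

### Step 2: Each class determines a line

Let $\mathcal G_{ij}$ be the set of vectors $g$ such that

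$$g\in\partial L_j(w),\qquad -g\in\partial L_i(w) \tag{5}$$

for some $w$. It is nonempty because $L_i+L_j$ attains its minimum, and $\mathcal G_{ji}=-\mathcal G_{ij}$.

If (5) holds at one point, that point lies in $\Gamma_{ij}$, and (5) holds throughout $\Gamma_{ij}$. Indeed, the two subgradient inequalities sum to an equality there, so both are equalities.

**Claim.** *There is an affine line $\Lambda_i$, not through the origin, that contains $\mathcal G_{ij}$ for all $j\ne i$.*

For $p\in\Phi_i$, the vector $\lambda_i$ lies in the range of $G_p$. Otherwise, some small $q$ orthogonal to that range has $\langle q,\lambda_i\rangle\ne0$. Then $\Gamma(p+q)=\Gamma(p-q)$ by Lemma 3(a). But $i$ is the only optimal report for one of these weights and is not optimal for the other, contradicting Assumption 2. (This is a local form of the level-set argument of [3], [8].)

Suppose first that some $p\in\Phi_i$ is not regular. Then $D(p)=\mathbb R^d$, and $G_p$ has range $\mathbb R\lambda_i$. At an interior point of $\Gamma(p)$, there is thus a vector $g\ne0$ with $\nabla L_i=-g$ and $\nabla L_j=g$ for all $j\ne i$. Therefore

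$$\mathcal G_{ij}=\{g\}\quad\text{for all }j\ne i. \tag{6}$$

Any line through $g$ that misses the origin will do.

Suppose now that all of $\Phi_i$ is regular. The solution set of $G_pf=\lambda_i$ is a coset of $N(p)$. By Lemma 3(a) and Step 1, it is locally constant on $\Phi_i$. It is therefore one fixed coset $f_i+N_i$. Applying (4) at $p^{ij}$ gives

$$\mathcal G_{ij}\subseteq\Lambda_i:=\{g\in N_i^\perp:\langle g,f_i\rangle=1\}. \tag{7}$$

This proves the claim.

### Step 3: Selecting 41 classes

We have $\mathcal G_{ij}\subseteq\Lambda_i\cap(-\Lambda_j)$, while $\Lambda_i\cap(-\Lambda_i)=\emptyset$. So the lines $\Lambda_i$ are distinct, and each is the negative of at most one other.

Keep at least $150{,}000$ classes for which all the lines $\pm\Lambda_i$ are distinct. For these classes,

$$\mathcal G_{ij}=\Lambda_i\cap(-\Lambda_j)=\{g_{ij}\},\qquad g_{ji}=-g_{ij}. \tag{8}$$

We find a set $H$ of 41 of them such that

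$$g_{ij}\ne g_{ik}\quad\text{for all distinct }i,j,k\in H. \tag{9}$$

A failure of (9) means that $\Lambda_i$, $-\Lambda_j$ and $-\Lambda_k$ have a common point.

If some point $g$ lies on 41 of the lines $\Lambda_i$, take those classes. Then $(-\Lambda_j)\cap(-\Lambda_k)=\{-g\}$ and $-g\notin\Lambda_i$, so (9) holds.

Otherwise, choose the classes one at a time. Require each new line to avoid all intersection points of the lines $\pm\Lambda_j$ already chosen. That set of points is symmetric, so the negative of the new line avoids it too. At each stage, at most

$$40+40\binom{80}{2}=126{,}440$$

classes are excluded. We can therefore choose 41, and (9) holds.

From now on, use only weights supported on $H$. Redefine positivity, regularity, $\lambda_i$, $\Phi_i$ and $p^{ij}$ accordingly. Steps 1 and 2 still apply, and the sets $\Gamma_{ij}$ and $\mathcal G_{ij}$ are unchanged.

### Step 4: A common plane

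Let $\Omega_0$ be the convex set of positive weights for which no class has a strict majority. We show that every $p\in\Omega_0$ is regular. On a wall, this follows because (6) contradicts (9).

Off the walls, $\gamma(p)=\{\perp\}$. Suppose that $p$ is not regular. At a relative interior point $w$ of $\Gamma(p)$, choose $h_y\in\partial L_y(w)$ with $\sum_yp_yh_y=0$. By (4), all $h_y$ are orthogonal to $N(p)$. So $h_y=c_yg$ for a single unit vector $g$.

We have $\psi(w)=\perp$. No $c_y$ is zero, since otherwise $w\in\Gamma(e_y)$. Hence both signs occur. If $c_i$ and $c_j$ have opposite signs, then $w\in\Gamma(|c_j|e_i+|c_i|e_j)$. Assumption 2 forces $|c_i|=|c_j|$, so $g_{ij}=h_j=-h_i$. Taking $j,k$ of the same sign and $i$ of the other sign contradicts (9).

Thus $N(p)$ equals one subspace $N$ on an open set $\Omega\supseteq\Omega_0$. Let $V=N^\perp$, which is a plane, and let $\pi$ be the orthogonal projection onto $V$.

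By Step 2, there are nonzero vectors $f_i\in V$ with $f_i\in D(p)$ and $G_pf_i=\lambda_i$ for all $p\in\Phi_i$. The lines used in (8) satisfy

$$\Lambda_i=\{g\in V:\langle g,f_i\rangle=1\}, \tag{10}$$

because both sides are lines that contain the distinct points $g_{ij}$.

### Step 5: A crossing bounds slopes

Call $j$ *inner for $i$* if $g_{ij}$ is neither of the two extreme points of $\{g_{ik}:k\in H\setminus\{i\}\}$ on $\Lambda_i$.

**Claim.** *Let $i,j,k,l$ be distinct, with $j$ inner for $i$. If $\pi\Gamma_{ij}$ meets $\pi\Gamma_{kl}$, then*

$$|\langle g_{kl},f_i\rangle|\le1. \tag{11}$$

Take $x\in\Gamma_{ij}$ and $x'\in\Gamma_{kl}$ with $x-x'\in N$. Let $\nu\in V$ be a direction vector of $\Lambda_i$, so that $\nu^\perp=N+\mathbb Rf_i$.

Choose $j',j''$ with $g_{ij'}$ and $g_{ij''}$ on opposite sides of $g_{ij}$. Pick $w'\in\Gamma(p^{ij'})$ and $w''\in\Gamma(p^{ij''})$. By (5) and monotonicity of $\partial L_i$,

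$$\langle g_{ij}-g_{ij'},w'-x\rangle\ge0,\qquad\langle g_{ij}-g_{ij''},w''-x\rangle\ge0 .$$

Hence $\langle\nu,x\rangle$ lies between $\langle\nu,w'\rangle$ and $\langle\nu,w''\rangle$. Since $\Gamma(\Phi_i)$ is connected, there are $p\in\Phi_i$ and $w\in\Gamma(p)$ with $\langle\nu,w\rangle=\langle\nu,x\rangle$.

We may take $w$ in the relative interior of $\Gamma(p)$. This is immediate unless $\langle\nu,\cdot\rangle$ is nonconstant on $\Gamma(p)$ and extremal at $w$.

In that case, note that $\nu$ vanishes on $\ker G_p$. So there is $q$ with $\langle q,G_pv\rangle=\langle\nu,v\rangle$ on $D(p)$. Taking $v=f_i$ gives $\langle q,\lambda_i\rangle=0$, and therefore $p\pm sq\in\Phi_i$ for small $s$. By Lemma 3(a), one of the sets $\Gamma(p\pm sq)$ is the extremal face containing $w$. The function $\langle\nu,\cdot\rangle$ is constant on that face, so we replace $p$ by the corresponding weights and move $w$ into its relative interior.

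Now $w-x'=tf_i+v$ for some scalar $t$ and $v\in N$. Moving $w$ slightly along $f_i\in D(p)$, we may assume $t\ne0$. By (4), all subgradients of $L_k$ and $L_l$ at $w$ are orthogonal to $N$ and have inner product $1$ with $f_i$. Monotonicity between $w$ and $x'$ gives

$$t\big(1-\langle g_{kl},f_i\rangle\big)\ge0,\qquad t\big(1+\langle g_{kl},f_i\rangle\big)\ge0 .$$

Adding these shows $t>0$, and (11) follows.

### Step 6: A crossing exists

Choose a line through the origin of $V$ that contains no $f_i$. Keep 21 classes whose vectors $f_i$ lie strictly on the same side of it.

Join two of these classes if one is not inner for the other. This graph has at most 42 edges, so its average degree is at most 4. By Turán's theorem, it has an independent set of size at least $21/5$. Keep five classes that are pairwise inner for each other.

For each of them, put

$$X_i=\operatorname{conv}\{p^{ij}:j\ne i\}+se_i,\qquad U_i=\Gamma(X_i).$$

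For small $s>0$, we have $X_i\subset\Omega$. By Lemma 3, $U_i$ is path-connected and meets every $\Gamma_{ij}$. Class $i$ has a strict majority on $X_i$, so $\psi=i$ on $U_i$.

For $p\in\Omega$, $w\in\Gamma(p)$ and $v\in N$, we have

$$L_y(w)\le L_y(w+v)\qquad\text{for all }y\in H.$$

This follows from (4) in the relative interior of $\Gamma(p)$, and by continuity on the rest. Consequently, if $w\in U_i$ and $\pi w\in\pi\Gamma(q)$, then $w\in\Gamma(q)$, and so $i\in\gamma(q)$. In particular, $\pi U_i$ is disjoint from $\pi U_k$ and from $\pi\Gamma_{kl}$ whenever $k,l\ne i$.

Draw $K_5$ in $V$. Place vertex $i$ in $\pi U_i$, and route edge $ij$ within $\pi(U_i\cup\Gamma_{ij}\cup U_j)$. By (F3), two vertex-disjoint edges $ij$ and $kl$ intersect. By the disjointness just shown, $\pi\Gamma_{ij}$ meets $\pi\Gamma_{kl}$.

### Step 7: Contradiction

Four applications of (11) give

$$
|\langle g_{kl},f_i\rangle|,\ \ |\langle g_{kl},f_j\rangle|,\ \ |\langle g_{ij},f_k\rangle|,\ \ |\langle g_{ij},f_l\rangle|\ \le1. \tag{12}
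$$

The open segments $(f_i,-f_j)$ and $(f_k,-f_l)$ cross the line chosen in Step 6, at points $a$ and $b$ respectively. By (8), (10) and (12),

$$
\langle g_{ij},a\rangle=\langle g_{kl},b\rangle=1,\qquad |\langle g_{ij},b\rangle|\le1,\qquad|\langle g_{kl},a\rangle|\le1 .
$$

Since $a$ and $b$ lie on one line through the origin, these relations force $b=\pm a$. Exchanging $k$ and $l$ if necessary, assume $b=a$.

Then $\langle g_{kl},a\rangle=1$. The point $a$ is a strict convex combination of $f_i$ and $-f_j$, so (12) forces $\langle g_{kl},f_i\rangle=1$. By (8) and (10),

$$g_{kl}\in\Lambda_i\cap(-\Lambda_l)=\{g_{il}\}.$$

Hence $g_{lk}=g_{li}$, which contradicts (9). ∎
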